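# Near-Optimal Intervention on Time-Varying Networks via Entrywise Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infection moves along a contact network that changes from week to week, and we may lower edge weights up to a total budget. How close to the best intervention can an efficient algorithm get? Li, Eliassi-Rad and Zhang (2023) propose minimizing the sum of the $r$ largest squared singular values of the product of $s$ weight matrices. They state that their algorithm converges to the global optimum; we give a three-edge counterexample. We then design a polynomial-time algorithm that spends $(1/2+o(1))s$ times the budget and comes within a factor $(1/8+o(1))\sqrt r$ of the optimum. For $r=1$ the latter factor is $1+\varepsilon$. Improving the constant $1/8$ is NP-hard, even with three snapshots and exponentially more budget. The budget factor is asymptotically optimal up to a factor of two under the Unique Games Conjecture. The analysis rests on a new matrix inequality, which bounds how much the top singular values can *grow* when edges are weakened. It also sharpens recent comparisons between threshold ranks of graphs.

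## 1 Introduction

Consider an epidemic on a sequence of weighted graphs with weight matrices $W^{(1)},\dots,W^{(s)}$. Which contacts should be restricted, and when? On a single graph, a standard approach is to shrink the top of the spectrum [14, 17]. For a sequence, Prakash et al. [13] express the epidemic threshold through a product of matrices. Building on this, Li, Eliassi-Rad and Zhang [10] remove a total weight of at most $B$ so as to minimize
$$f_r(X)=\sum_{k=1}^r\lambda_k(X)^2,$$
where $X$ is the product of the reduced matrices and $\lambda_k$ is the $k$-th largest singular value.

For $s=1$ this problem is convex. Section 3.3 and Appendix A of [10] assert that the convergence guarantee of their Frank-Wolfe algorithm carries over to every $s$. However, convexity fails already for $s=2$, and so does the guarantee (Section 2). We know of no other guarantee for this problem. We therefore ask: *how much extra budget, and how much loss in the objective, does time variation force on an efficient algorithm?*

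One might expect that enough extra budget makes any loss in the objective unnecessary. This is true for $r=1$, up to a factor $1+\varepsilon$, and false for every $r\ge2$. The reason is that weakening edges can increase $f_r$. Our starting point is an inequality that limits this effect. If $|X_{ij}|\le Y_{ij}$ for all $i,j$, then
$$\sum_{k=1}^r\lambda_k(X)^2\le\lambda_1(Y)\sum_{k=1}^r\lambda_k(Y).$$
It implies that lowering the entries of a nonnegative matrix, while keeping them nonnegative, multiplies $f_r$ by at most
$$\gamma_r=\frac14\left(1+\sqrt{\frac{1+\sqrt r}{2}}\right)^2=(1+o(1))\frac{\sqrt r}{8}.$$
We have $\gamma_1=1$, and $\gamma_r<2.27$ for the ranks $r\le50$ used in the experiments of [10].

We show that $\gamma_r$ is also the asymptotic approximation threshold of the time-varying problem. In the table, $n$ is the number of nodes.

| | Budget factor | Objective factor |
|---|---|---|
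| Polynomial time (Theorem 3.6) | $s/2+\ln(s+1)+4$ | $(1+\varepsilon)\gamma_r$ |
| NP-hard for $s\ge3$, $r\ge2$ (Theorem 4.1) | $2^n$ | some $\beta_r>1$, with $\beta_r=(1-o(1))\gamma_r$ |
| Unique-Games-hard for $s\ge4$ (Theorem 4.2) | $\frac12\lfloor s/2\rfloor-\varepsilon$ | $2^n$ |

Thus neither kind of loss can be traded for the other.

**Organization.** Section 2 states the problem and the counterexample. Section 3 proves the inequality and develops the algorithm. Section 4 presents the lower bounds. Sections 5 and 6 cover earlier work and open questions. The longer proofs are in Appendix A.

## 2 Preliminaries

**Problem setup.** The input consists of nonnegative rational $n\times n$ matrices $W^{(1)},\dots,W^{(s)}$, called snapshots, a rational budget $B\ge0$, and a rank $r$. Let $\mathcal E$ be the disjoint union of the edge sets of the snapshots, and let $w_e>0$ be the weight of edge $e$. An *intervention* $x\in[0,1]^{\mathcal E}$ lowers $w_e$ to $(1-x_e)w_e$ and has $\operatorname{cost}(x)=\sum_e w_ex_e$.

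A *walk* $P$ takes one edge from each snapshot in order, each edge starting where the previous one ends. Write $w(P)=\prod_{e\in P}w_e$ and $x(P)=\sum_{e\in P}x_e$. The product of the reduced matrices has entries
$$X(x)_{ij}=\sum_{P:\,i\to j}w(P)\prod_{e\in P}(1-x_e).$$
The time-varying problem of [10] is
$$\mathrm{OPT}(B)=\min\{f_r(X(x)):\operatorname{cost}(x)\le B\}.$$
An *$(\alpha,\beta)$-approximation* is an intervention of cost at most $\alpha B$ and value at most $\beta\,\mathrm{OPT}(B)$.

Absolute values and the order $\le$ on matrices are entrywise, and $\circ$ is the entrywise product. We use the norm
$$\|X\|_{(r)}=\sqrt{f_r(X)}=\max\{\langle C,X\rangle:\operatorname{rank}C\le r,\ \|C\|_F\le1\}.$$

**Example.** Let the first snapshot be one edge $a\to b$ of weight 13. Let the second have edges $b\to c$ and $b\to d$ of weights 10 and 5. Take $B=4$ and $r=1$. At reduced weights $(m_0,m_1,m_2)$ the objective is $m_0^2(m_1^2+m_2^2)$.

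At $(13,m,5)$ the gradient is $(26(m^2+25),\,338m,\,1690)$. For $6\le m\le10$, its second coordinate is strictly the largest. Hence Algorithm 2 of [10] only ever reduces the edge $b\to c$, whatever its step sizes, and its value is at least $13^2\cdot61=10309$. The feasible point $(9,10,5)$ has value $10125$.

## 3 Spectral Optimization with a Convex Relaxation

Our algorithm finds a matrix $Y$ with small $f_r(Y)$, and then an intervention whose product lies entrywise below $Y$. We first bound what is lost in this comparison.

### 3.1 Singular values under entrywise domination

**Theorem 3.1.** *If $|X|\le Y$, then $f_r(X)\le\lambda_1(Y)\sum_{k=1}^r\lambda_k(Y)$ for every $r$.*

*Proof.* Let $C=U\Lambda V^\top$ be the rank-$r$ truncated SVD of $X$. Put $F=f_r(X)=\langle X,C\rangle=\|C\|_F^2$, and assume $F>0$. Let $p_i$ and $q_j$ be the Euclidean norms of row $i$ and column $j$ of $C$, so that $\|p\|^2=\|q\|^2=F$. Define
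$$Z_{ij}=\frac{C_{ij}^2}{p_iq_j},$$
where quotients with denominator zero are read as zero. By Cauchy–Schwarz,
$$F^2\le\Big(\sum_{i,j}Y_{ij}|C_{ij}|\Big)^2\le(p^\top Yq)\,\langle Y,Z\rangle\le\lambda_1(Y)\,F\,\langle Y,Z\rangle.\tag{1}$$

We claim that the singular values of $Z$ are at most 1 and sum to at most $r$. For unit vectors $a,b$,
$$|a^\top Zb|^2\le\Big(\sum_{i,j}\frac{a_i^2C_{ij}^2}{p_i^2}\Big)\Big(\sum_{i,j}\frac{b_j^2C_{ij}^2}{q_j^2}\Big)\le1,$$
which gives the first claim.

For the second, let $U_i,V_j\in\mathbb R^r$ be the rows of $U$ and $V$. Then $p_i=\|\Lambda U_i\|$ and $q_j=\|\Lambda V_j\|$, and
$$Z_{ij}=\Big\langle\frac{\Lambda U_i}{p_i},V_j\Big\rangle\Big\langle U_i,\frac{\Lambda V_j}{q_j}\Big\rangle=\Big\langle\frac{\Lambda U_i}{p_i}\otimes U_i,\ V_j\otimes\frac{\Lambda V_j}{q_j}\Big\rangle.$$
Thus $Z=GH^\top$ with $\|G\|_F^2\le\|U\|_F^2=r$ and $\|H\|_F^2\le\|V\|_F^2=r$. So the nuclear norm of $Z$ is at most $r$.

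Von Neumann's trace inequality now gives $\langle Y,Z\rangle\le\sum_k\lambda_k(Y)\lambda_k(Z)\le\sum_{k\le r}\lambda_k(Y)$. Substitute this in (1). ∎

**Corollary 3.2.** *If $0\le X\le Y$, then $f_r(X)\le\gamma_rf_r(Y)$. The factor $\gamma_r$ is optimal up to $1+o(1)$ as $r\to\infty$.*

*Proof.* The largest eigenvalue of the $r\times r$ matrix $\frac12(e_1\mathbf 1^\top+\mathbf 1e_1^\top)$ is $(1+\sqrt r)/2$. Since $|2X-Y|\le Y$, Theorem 3.1 gives $f_r(2X-Y)\le\frac{1+\sqrt r}2f_r(Y)$. The bound follows from $2\|X\|_{(r)}\le\|Y\|_{(r)}+\|2X-Y\|_{(r)}$.

For optimality, index rows and columns by $\{\pm1\}^r$. Let $\rho=1/\lceil r^{1/4}\rceil$, and consider the noise operators
$$T_{\pm\rho}(i,j)=\prod_{l=1}^r\frac{1\pm\rho\,i_lj_l}{2}.$$
They have eigenvalue $(\pm\rho)^\ell$ on the characters of degree $\ell$. Hence
$$f_r(T_\rho)\ge r\rho^2=(1-o(1))\sqrt r,\qquad f_r(T_\rho+T_{-\rho})\le4+4r\rho^4\le8.\tag{2}$$
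Take $X=T_\rho$ and $Y=T_\rho+T_{-\rho}$. ∎

The proof of Theorem 3.1 also compares threshold ranks, that is, numbers of eigenvalues beyond a threshold.

**Corollary 3.3.** *Let $X,Y$ be symmetric with $|X|\le Y$ and $\lambda_1(Y)\le1$. Let $0<\tau\le1$ and $0\le\sigma<\tau^2$. Suppose $X$ has $t$ eigenvalues that are all at least $\tau$, or all at most $-\tau$. Then $Y$ has at least $\frac{\tau^2-\sigma}{1-\sigma}\,t$ eigenvalues greater than $\sigma$.*

*Proof.* Repeat the argument with $C$ equal to the part of the spectral decomposition of $X$ on these eigenvalues. Now $p=q$, and $Z$ is positive semidefinite by the Schur product theorem. As before, $Z\preceq I$ and $\operatorname{tr}Z\le t$. If $\Pi$ projects onto the eigenvectors of $Y$ with eigenvalue above $\sigma$, then $Y\preceq\sigma I+(1-\sigma)\Pi$. By (1), $t\tau^2\le\langle Y,Z\rangle\le\sigma t+(1-\sigma)\operatorname{rank}\Pi$. ∎

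For normalized adjacency matrices $X=Y$, Theorem 1.7 of [6] has the square of our coefficient. Ours is attained by the complement of the Schläfli graph, with $\tau=1/2$, $t=6$ and $\sigma=1/10$.

### 3.2 Global approximation via relaxation and rounding

**Derivation of the algorithm:** For $z\in\mathbb R_{\ge0}^{\mathcal E}$, define
$$L(z)_{ij}=\sum_{P:\,i\to j}w(P)\max\{0,\,1-z(P)\}.$$
Each entry is convex and nonincreasing in $z$. For an intervention $x$ we have $L(x)\le X(x)$, because $\prod_e(1-x_e)\ge1-\sum_ex_e$. Therefore the convex program
$$\min_{z,Y}\ \|Y\|_{(r)}\quad\text{s.t.}\quad Y\ge L(z),\quad z\ge0,\quad\operatorname{cost}(z)\le B\tag{3}$$
has value at most $\sqrt{\mathrm{OPT}(B)}$. The separate variable $Y$ is needed because the norm is not monotone.

To round $z$, we adapt the threshold method of Lovász [11]. Deleting edges above a threshold is not enough here, since every surviving walk must also be damped.

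> **Algorithm 1: Relax and Round**
>
> **Input:** Snapshots, budget $B$, rank $r$, accuracy $\varepsilon\in(0,1]$.
>
> 1. Compute $(z,Y)$ by Lemma 3.5 with $\delta=\min\{\varepsilon/12,\,1/(30s)\}$.
> 2. Let $K=\lceil\ln(s+1)\rceil+1$.
> 3. For each cyclic shift $(\theta_1,\dots,\theta_s)$ of $\frac{2}{(s+1)^2}(1,2,\dots,s)$, form an intervention as follows. For an edge $e$ of snapshot $t$, set $x_e=1$ if $z_e\ge\theta_t$, and $x_e=\min\{1,Kz_e\}$ otherwise.
> 4. Return the cheapest of these $s$ interventions.

**Lemma 3.4.** *The output satisfies $X(x)\le L(z)$ and $\operatorname{cost}(x)\le(s/2+\ln(s+1)+7/2)\operatorname{cost}(z)$.*

*Proof.* Fix a shift and a walk $P$. If $P$ contains a deleted edge, it contributes nothing to $X(x)$. Otherwise $u=z(P)<\sum_t\theta_t=s/(s+1)$, and $\prod_{e\in P}(1-x_e)\le e^{-Ku}$.

The inequality $e^{-Ku}\le1-u$ holds at $u=0$. It holds at $u=s/(s+1)$ because $K\ge(1+1/s)\ln(s+1)$. By convexity it holds in between. Summing over walks gives $X(x)\le L(z)$.

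An edge $e$ reaches its threshold in at most a fraction $z_e(s+1)^2/(2s)$ of the shifts. So the average of $x_e$ over shifts is at most $(s/2+3/2+K)z_e$. ∎

**Running time analysis:** Program (3) involves exponentially many walks, but it can be solved approximately. The proof is in Appendix A.1.

**Lemma 3.5.** *For $\delta\in(0,1/3]$, one can find $z\ge0$ and $Y\ge L(z)$ with*
$$\operatorname{cost}(z)\le(1+3\delta)B,\qquad\|Y\|_{(r)}\le(1+\delta)^3\sqrt{\mathrm{OPT}(B)}$$
*in time polynomial in the input length and $1/\delta$.*

**Theorem 3.6.** *Algorithm 1 returns an $\big(s/2+\ln(s+1)+4,\ (1+\varepsilon)\gamma_r\big)$-approximation in time polynomial in the input length and $1/\varepsilon$. Both $s$ and $r$ may be part of the input.*

*Proof.* The factor in Lemma 3.4 is at most $5s$, so multiplying it by $1+3\delta$ adds at most $1/2$. Since $0\le X(x)\le L(z)\le Y$, Corollary 3.2 gives
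$$f_r(X(x))\le\gamma_r(1+\delta)^6\,\mathrm{OPT}(B)\le(1+\varepsilon)\gamma_r\,\mathrm{OPT}(B).\qquad∎$$

## 4 Lower Bounds

### 4.1 The loss in the objective

Corollary 3.2 might appear to measure only a weakness of our rounding. The next theorem shows that no efficient algorithm avoids this loss.

**Theorem 4.1.** *Fix $s\ge3$. For every $r\ge2$ there is $\beta_r>1$ such that computing a $(2^n,\beta_r)$-approximation is NP-hard. One can take $\beta_r=(1-o(1))\sqrt r/8$ as $r\to\infty$.*

The reduction builds on the pair in (2). Heavy edges, which the budget cannot noticeably change, contribute $T_\rho$ to the product. Light edges can contribute $T_{-\rho}$, which cancels the $r$ singular values equal to $\rho$. We wire the light edges so that retaining this contribution, without creating a large harmful entry, requires a large independent set in a given graph. Extra budget does not help, since the difficulty is deciding what to keep. The proof is in Appendix A.2.

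### 4.2 The loss in the budget

**Theorem 4.2.** *Fix $s\ge4$, $r\ge1$ and $\varepsilon>0$. Assuming the Unique Games Conjecture, computing a $(\frac12\lfloor s/2\rfloor-\varepsilon,\ 2^n)$-approximation is NP-hard.*

A proof of the conjecture has been announced [12]; no other result of this paper depends on it. The reduction combines Svensson's digraphs [16] with the integrality gap instance of Aharoni, Holzman and Krivelevich [2]. The proof is in Appendix A.3.

## 5 Related Work

Spectral intervention on a single graph has been studied through edge centrality [17] and through approximation algorithms with logarithmic loss in cost [14]. The time-varying objective we study is due to [10].

The closest algorithmic work is that of Daboul, Held and Vygen [7] on the time-cost tradeoff problem with depth $d$. They obtain a $d/2$-approximation using the thresholds of [2, 11], and Unique-Games-hardness of $(d+2)/4$ from [16]. Our discretized separation oracle follows theirs, and our budget lower bound shares their idea of copying a hard graph across layers. Lee [9] proves related hardness for length-bounded cuts. These problems require hitting a family of paths, so deleting more never hurts. Our objective aggregates all walks and is not monotone. The linearization defining $L$ is the usual one for coverage problems [1].

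The failure of entrywise monotonicity for Schatten norms is classical [15, 18]. The idea of squaring the entries of a Gram matrix, which underlies Theorem 3.1, comes from Barak, Raghavendra and Steurer [5]. It is used for threshold ranks by Buhai et al. [6] and Anderson et al. [3]. Our gain comes from normalizing $Z$ so that its spectral and nuclear norms are controlled together. Besides removing the square in [6, Theorem 1.7], Corollary 3.3 improves the factor $\varepsilon^{-4}$ in [3, Corollary 4.2] to $\varepsilon^{-2}/3$. To see this, divide the label-extended matrix by the alphabet size and take $\tau=2\varepsilon$ and $\sigma=\varepsilon^2$.

## 6 Conclusion

Time variation turns a convex intervention problem into one with two separate approximation barriers. The objective factor is $(1/8+o(1))\sqrt r$, which is asymptotically the largest increase that weakening edges can cause. Under the Unique Games Conjecture, the budget factor is $\Theta(s)$. Our results concern the worst case, and we have not evaluated the algorithm on data.

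Two questions remain open. First, we have not determined the leading constant of the budget factor, which lies between $1/4$ and $1/2$. The gap arises because our reduction places light edges only in alternate snapshots. Second, our lower bounds need three or more snapshots. Does the case $s=2$ admit an approximation scheme?

## A Complete Proofs

### A.1 Proof for the running time

**Proof of Lemma 3.5.** If $B=0$, return $(0,X(0))$. Otherwise, let $\mu$ be the minimum weight of an edge set meeting every walk. This is a minimum cut in the time-expanded graph. If $\mu\le B$, return the indicator of that cut together with $Y=0$.

Now suppose $0<B<\mu$. After any intervention of cost at most $B$, the edges with remaining weight below $(\mu-B)/|\mathcal E|$ have total original weight below $\mu$. Some walk therefore avoids them, and
$$\sqrt{\mathrm{OPT}(B)}\ge\ell:=\big((\mu-B)/|\mathcal E|\big)^s.$$

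For $\tau>0$, consider the bounded convex set
$$\mathcal K_\tau=\{(x,Y):x\ge0,\ \operatorname{cost}(x)\le(1+\delta)B,\ Y\ge L(x),\ \|Y\|_{(r)}\le\tau\}.$$
Let $x^*$ be an optimal intervention. If $\tau\ge(1+\delta)\sqrt{\mathrm{OPT}(B)}$, then $\mathcal K_\tau$ contains the cube with lowest corner $(x^*,X(x^*))$ and side $\min\{\delta B/\sum_ew_e,\ \delta\ell/n\}$.

We give an oracle that either accepts a point $(x,Y)$ or separates it from $\mathcal K_\tau$.

1. Check nonnegativity and cost directly.
2. Using an approximate SVD, either certify $\|Y\|_{(r)}\le(1+\delta)\tau$, or find a rational $C$ of rank at most $r$ with $\|C\|_F\le1$ and $\langle C,Y\rangle>\tau$.
3. Round each $x_e$ up to a multiple $\bar x_e$ of $1/\lceil s/\delta\rceil$. Let $\mathcal F_{ij}$ be the set of walks from $i$ to $j$ with $\bar x(P)\le1$. Check
$$Y_{ij}\ge\sum_{P\in\mathcal F_{ij}}w(P)\big(1-x(P)\big)\quad\text{for all }i,j.\tag{4}$$

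With $\mathcal F_{ij}$ held fixed, (4) is a linear inequality valid on $\mathcal K_\tau$. Its coefficients are the total weight of $\mathcal F_{ij}$ and, for each $e$, the total weight of its walks through $e$. Dynamic programming over time, node and accumulated $\bar x$ computes them exactly in polynomial time.

Suppose the point is accepted. All terms in (4) are nonnegative, and $\mathcal F_{ij}$ contains every walk from $i$ to $j$ with $x(P)\le1-\delta$. Hence $z=x/(1-\delta)$ satisfies $L(z)\le Y$. Its cost is at most $\frac{1+\delta}{1-\delta}B\le(1+3\delta)B$.

The ellipsoid method [8, Chapter 3] either reaches an accepted point or certifies that $\mathcal K_\tau$ has smaller volume than the cube above, in polynomial time. Run it for $\tau=\ell,(1+\delta)\ell,(1+\delta)^2\ell,\dots$ and stop at the first acceptance. This happens at some $\tau\le(1+\delta)^2\sqrt{\mathrm{OPT}(B)}$. Since $\mathrm{OPT}(B)\le\|X(0)\|_F^2$, there are polynomially many trials. ∎

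### A.2 Proof for the objective lower bound

Let $\iota(G)$ be the independence number of a graph $G$ divided by its number of vertices. We use the following standard fact.

**Fact A.1.** *For every $\delta>0$ there is a rational $c>0$ such that it is NP-hard to distinguish $\iota(G)\ge c$ from $\iota(G)\le\delta c$.*

Indeed, the PCP theorem [4] and the textbook reduction from 3SAT give a gap between $1/3$ and a smaller constant. The $k$-th lexicographic power of $G$ has ratio $\iota(G)^k$.

Fix nonzero, nonnegative rational $d\times d$ matrices $A$ and $D$. Fix a $d\times d$ matrix $C$ of rank at most $r$ with $\|C\|_F=1$, and a set $\mathcal H\subseteq[d]^2$ of positions where $C_{ij}\ge0$. Given $G$ with vertex set $V$, call $y,z\in[0,1]^{[d]\times V}$ a *clean pair* if
$$y_{ia}z_{jb}=0\quad\text{whenever }(i,j)\in\mathcal H\text{ and }a,b\text{ are adjacent}.$$
Write $S=yz^\top/|V|$. The entries of $S$ lie in $[0,1]$.

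If $\iota(G)\ge c$, some clean pair has all entries of $S$ equal to $c$. To get one, let every row of $z$ be the indicator of a maximum independent set, and put $y=(c/\iota(G))z$.

**Lemma A.2.** *For fixed $s\ge3$ and $\eta>0$, one can build from $G$, in polynomial time, an instance with*
$$\sqrt{\mathrm{OPT}(B)}\le\min_{\rm clean}\|A+D\circ S\|_{(r)},\qquad\sqrt{\mathrm{OPT}(2^nB)}\ge\min_{\rm clean}\langle C,A+D\circ S\rangle-\eta.$$

*Proof.* Choose a small rational constant $\xi\le1/(2s)$ and a rational $H\ge2\|A\|_F/\xi^2$. The nodes are $[d]\cup([d]\times V)$. For a parameter $\omega>0$, the snapshots are as follows.

- Snapshot 1 has unit loops on $[d]$ and *light* edges $i\to(i,a)$ of weight $\omega$.
- Snapshot 2 has edges $i\to j$ of weight $A_{ij}$ and edges $(i,a)\to(j,a)$ of weight $D_{ij}/(|V|\omega^2)$. It also has edges $(i,a)\to(j,b)$ of weight $H/\omega^2$ for $(i,j)\in\mathcal H$ and adjacent $a,b$.
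- Snapshot 3 has unit loops on $[d]$ and *light* edges $(j,a)\to j$ of weight $\omega$.
- Any later snapshots consist of unit loops on $[d]$.

Let $B=2d|V|\omega$, the total weight of the light edges. Choose $\omega$ so small that $2^nB$ is at most $\xi$ times the weight of every other edge. This needs only $O(n)$ bits.

Suppose the light edges of snapshots 1 and 3 retain fractions $y_{ia}$ and $z_{ja}$, and the other edges are untouched. The product vanishes outside $[d]^2$, and there it equals
$$X=A+D\circ S+\Gamma,\qquad\Gamma_{ij}=\mathbf 1[(i,j)\in\mathcal H]\;H\sum_{a\sim b}y_{ia}z_{jb}.$$
For a clean pair $\Gamma=0$, which proves the first inequality.

Now take any intervention of cost at most $2^nB$, with product $X'$. Define $y,z$ and $X$ from its light edges. Then $(1-s\xi)X\le X'\le X$. If $\|X'\|_{(r)}\ge\|A\|_F$, we are done, because the zero pair is clean and $\langle C,A\rangle\le\|A\|_F$.

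Otherwise all entries of $X$ are below $2\|A\|_F$. So every product $y_{ia}z_{jb}$ appearing in $\Gamma$ is below $\xi^2$. Setting all entries of $y,z$ that are smaller than $\xi$ to zero gives a clean pair, whose matrix $S'$ satisfies $0\le S_{ij}-S'_{ij}\le\xi$. Since $\langle C,\Gamma\rangle\ge0$,
$$\|X'\|_{(r)}\ge\langle C,X'\rangle\ge\langle C,A+D\circ S'\rangle-\xi\|D\|_F-2s\xi d\|A\|_F.$$
For small $\xi$ the error is at most $\eta$. ∎

**Proof of Theorem 4.1 for large $r$.** Fix a small $\delta>0$ and take $c$ from Fact A.1. With $d=2^r$ and $\rho$ as in (2), set
$$A=T_\rho,\qquad D=T_{-\rho}/c,\qquad C_{ij}=\frac{\langle i,j\rangle}{d\sqrt r},\qquad\mathcal H=\{(i,j):\langle i,j\rangle\ge0\}.$$
The matrix $\sqrt r\,C$ projects onto the degree-one characters. So $C$ has rank $r$, $\|C\|_F=1$, and $\langle C,A\rangle=\rho\sqrt r$.

If $\iota(G)\ge c$, then $\mathrm{OPT}(B)\le f_r(T_\rho+T_{-\rho})\le8$.

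Suppose $\iota(G)\le\delta c$, and fix a clean pair. For $(i,j)\in\mathcal H$, the set $\{a:y_{ia}z_{ja}>0\}$ is independent, so $S_{ij}\le\delta c$. Let $\mathbb E_\pm$ denote expectation when $(i,j)$ has probability $T_{\pm\rho}(i,j)/d$. Then $\langle i,j\rangle$ has mean $\pm\rho r$ and variance at most $r$. Chebyshev's inequality gives
$$\mathbb E_+S_{ij}\le\delta c+\frac1{\rho^2r}.$$
The spectral norm of $T_{-\rho}-T_\rho$ is $2\rho$, and the columns of $y$ and $z$ have norm at most $\sqrt d$. Therefore $\mathbb E_-S_{ij}\le\mathbb E_+S_{ij}+2\rho$. The variance bound also gives
$$\mathbb E_-\big[\langle i,j\rangle S_{ij}\big]\ge-\rho r\,\mathbb E_-S_{ij}-\sqrt r.$$
Since $\langle C,D\circ S\rangle=\mathbb E_-[\langle i,j\rangle S_{ij}]/(c\sqrt r)$, these estimates combine to
$$\langle C,A+D\circ S\rangle\ge\rho\sqrt r\left[1-\delta-\frac1c\Big(2\rho+\frac1{\rho^2r}+\frac1{\rho\sqrt r}\Big)\right].$$
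The constant $c$ does not depend on $r$, so this is at least $(1-2\delta)r^{1/4}$ for all large $r$. Lemma A.2 with $\eta=\delta$ gives $\mathrm{OPT}(2^nB)\ge(1-3\delta)^2\sqrt r$.

A $(2^n,\beta)$-approximation with $\beta<(1-3\delta)^2\sqrt r/8$ therefore distinguishes the two cases. As $\delta$ was arbitrary, the asymptotic claim follows. ∎

**Proof of Theorem 4.1 for each $r\ge2$.** Take $c$ from Fact A.1 with $\delta=1/8$, and let $k=\lceil8/c\rceil$. Define three nonnegative matrices:

- $A_1$ is $k\times r$, with $i$-th row $(1-i/k,\,1,\,0,\dots,0)$;
- $A_2$ is $r\times k$, with $j$-th column $((j-\frac12)/k,\,1,\,0,\dots,0)^\top$;
- $R=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)\oplus I_{r-2}$.

Then $(A_1R^{-1}A_2)_{ij}=(j-i-\frac12)/k$. For a large integer $N$, put
$$A=\begin{pmatrix}0&A_1\\A_2&NR\end{pmatrix}.$$
Replacing the zero block by $A_1R^{-1}A_2/N$ gives a matrix of rank $r$. Thus $\lambda_{r+1}(A)=O(1/N)$, while $\lambda_r(A)\ge N\lambda_r(R)$.

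Let $\tilde A$ be the best rank-$r$ approximation of $A$, so $\tilde A=A+O(1/N)$. Its lower right block is invertible, and the Schur complement of that block vanishes. Hence its upper left block is $A_1R^{-1}A_2/N+O(N^{-2})$.

Fix $N$ large and set $C=\tilde A/\|\tilde A\|_F$. Then $C_{ij}>0$ for $i<j\le k$, and there is $g>0$ with $-2g\le C_{ii}\le-g$ for all $i\le k$. Also $\langle C,A\rangle=\|A\|_{(r)}$. Since $\lambda_r(A)>\lambda_{r+1}(A)$, the norm is differentiable at $A$ with gradient $C$.

Let $\mathcal H=\{(i,j):i<j\le k\}$ and $D=\tau(I_k\oplus0)$ for a small rational $\tau>0$. If $\iota(G)\ge c$, then
$$\sqrt{\mathrm{OPT}(B)}\le\|A+cD\|_{(r)}\le\|A\|_{(r)}-\tau gkc+o(\tau).$$

Suppose $\iota(G)\le c/8$, and fix a clean pair. Call $a\in V$ *active* at $i\le k$ if $y_{ia}z_{ia}>0$. Adjacent vertices cannot be active at distinct indices. So the vertices active at two or more indices form an independent set, and
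$$\sum_{i\le k}S_{ii}\le1+k\,\iota(G)\le kc/4.$$
It follows that $\langle C,A+D\circ S\rangle\ge\|A\|_{(r)}-\tau gkc/2$. Fixing $\tau$ small, and then $\eta$ small in Lemma A.2, gives a constant gap. ∎

### A.3 Proof for the budget lower bound

We use Theorem 4.2 of [16]. The cyclic labeling in the first case is the one constructed in the proof of Lemma 4.3 there.

**Fact A.3.** *Fix $k\ge2$ and $\zeta>0$. Assuming the Unique Games Conjecture, it is NP-hard to distinguish the following cases for a digraph on a vertex set $V$.*

- ***Yes:*** *There are $V'\subseteq V$ with $|V'|\ge(1-\zeta)|V|$ and $\phi:V'\to\mathbb Z_k$ such that $\phi(b)=\phi(a)+1$ for every arc $a\to b$ inside $V'$.*
- ***No:*** *Every set of at least $\zeta|V|$ vertices contains an arc.*

**Proof of Theorem 4.2.** Let $h=\lfloor s/2\rfloor$, let $m$ be a large even constant, and put $k=hm/2$. Choose a rational $\zeta\le1/2$ that is small in terms of $h$, $m$ and $\varepsilon$.

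*Construction.* A *state* is an element of $\Omega=V^m$. For $1\le j\le m$, a *$j$-move* changes coordinate $j$ along an arc and fixes the other coordinates. A *0-move* leaves the state unchanged. The nodes are the pairs $(j,v)$ with $0\le j\le m$ and $v\in\Omega$. Set
$$B=|\Omega|(m+1+hm^2\zeta),\qquad\Lambda=2sB,\qquad Q=\lceil2^nn^{s+1}\zeta^{-s}\rceil.$$
For $t=1,\dots,h$, define two snapshots.

- Snapshot $2t-1$ has a loop at each node $(j,v)$, called the *gate* $(t,j,v)$ of *type* $j$. Its weight is $\Lambda$ if $j=0$, and 1 otherwise.
- Snapshot $2t$ has an edge $(j,v)\to(j',v')$ for every $j'$ and every $j$-move $v\to v'$. Its weight is $\Lambda$ if $j=0$, and $\Lambda^2Q^j$ otherwise.

If $s$ is odd, the last snapshot is $\Lambda I$. A walk whose gate types sum to $J$ has weight $\Lambda^sQ^J$.

*Yes case.* Call a state *good* if it lies in $(V')^m$. All but a fraction $m\zeta$ of the states are good. For a shift $\sigma\in\mathbb Z_k$ and a good state $v$, let $\Phi(v)\in\{0,\dots,k-1\}$ be the residue of $\sigma+\sum_jj\,\phi(v_j)$.

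Delete the gate $(t,j,v)$ with $j\ge1$ if $v$ is not good or if $\Phi(v)+j\ge k$. Averaged over $\sigma$, the cost is at most
$$h|\Omega|\sum_{j=1}^m(j/k+m\zeta)=B.$$
Fix a shift achieving this bound.

Along a surviving walk, all gates of positive type are at good states. From one such gate to the next, $\Phi$ increases by the type of the former, without wrapping around. At the last such gate, $\Phi$ plus the type is below $k$. Hence $J\le k-1$. There are at most $n^{s+1}$ walks, so
$$\sqrt{\mathrm{OPT}(B)}\le n^{s+1}\Lambda^sQ^{k-1}.$$

*No case.* Consider an intervention of cost at most $(h/2-\varepsilon)B$. Call an edge *open* if it retains at least a fraction $\zeta$ of its weight. By the choice of $\Lambda$, only gates of positive type can be closed.

Let $\pi_t(v)$ be the largest $j$ for which the gate $(t,j,v)$ is open. Call $v$ *rich* if $\sum_t\pi_t(v)\ge k$. A state that is not rich has at least $hm-k=k$ closed gates.

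Put $\zeta'=h(m+1)^h\zeta$. If at most a fraction $\zeta'$ of the states were rich, the cost would be at least $(1-\zeta)(1-\zeta')k|\Omega|$. As $\zeta\to0$, the ratio of this quantity to $B$ tends to $\frac h2\cdot\frac m{m+1}$. For large $m$ and small $\zeta$ the ratio exceeds $h/2-\varepsilon$, a contradiction. By pigeonhole, some set $U$ of rich states has density above $h\zeta$ and a common profile $(\pi_1,\dots,\pi_h)$.

Let $U_{h+1}=U$. Let $U_t$ consist of the states in $U_{t+1}$ that have a $\pi_t$-move into $U_{t+1}$. If $\pi_t=0$, then $U_t=U_{t+1}$. Otherwise $U_{t+1}\setminus U_t$ contains no $\pi_t$-move. Applying the No condition on each line in coordinate $\pi_t$ shows that this set has density below $\zeta$.

Thus $U_1$ is nonempty. Starting from it and following these moves gives a walk of open edges with $J\ge k$. Its remaining weight is at least $\zeta^s\Lambda^sQ^k$, and so
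$$\sqrt{\mathrm{OPT}\big((h/2-\varepsilon)B\big)}\ge\zeta^s\Lambda^sQ^k\ge2^n\cdot n^{s+1}\Lambda^sQ^{k-1}.$$
An $(h/2-\varepsilon,\,2^n)$-approximation therefore distinguishes the two cases. All weights have polynomial bit length. ∎
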